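# Online Conformal Robustness Control for All Decision Problems at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set that covers the outcome certifies every downstream robust decision, but in dimension $d$ its certificates can be too large by a factor $\sqrt d$ or more. Direct robustness control avoids this cost, but existing online methods are tuned to one decision problem. We show that the two advantages are compatible on arbitrary data sequences. Without knowing the decision problem, a forecaster can give every linear robust optimizer a violation frequency of at most $\alpha+\varepsilon$, and an average certificate within $\varepsilon$ of that optimizer's best conditional value-at-risk (CVaR) in hindsight. The tail level $\alpha$ of this benchmark is exactly optimal. For convex problems and fixed accuracy, a horizon linear in $d$ suffices, which is also optimal. The dependence on the accuracy is exponential. A second, deterministic algorithm updates the set by one Minkowski sum per round and comes within a factor two of the CVaR of the positive part of the loss, at fully polynomial rates.

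## 1 Introduction

One forecast of prices, loads or travel times typically serves many decision makers, each with private constraints and costs. In robust optimization the forecast is a set $\mathcal U_t$. Each user minimizes worst-case loss over it and treats the optimal value as a risk certificate.

Anonymous (2027) introduced Online Conformal Robustness Control (OCRC). It controls how often the certificate is exceeded, instead of how often $Y_t\notin\mathcal U_t$, and it reports much smaller certificates than coverage-based methods. It leaves two things unresolved. First, its sets and its external threshold are trained on feedback from a single problem, so they promise nothing to any other user. Second, it gives no comparison between its certificates and those of the best decision in hindsight on arbitrary data.

This raises a basic question. **If the decision problem is unknown and the data are arbitrary, is coverage necessary after all? If not, how small can the certificates be?**

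There are two obstacles. Running adaptive conformal inference (ACI) separately in each direction gives thresholds that are not convex in the direction, so they describe no prediction set. Moreover, users move toward the directions in which the set is most optimistic, so validity in each fixed direction is not enough.

Our contributions are as follows.

1. We give a forecaster that is valid for every user, including users with combinatorial decision sets, and that matches each user's hindsight-optimal CVaR (Theorem 1).
2. We give a version of ACI on convex bodies, under which the certificate over every convex decision set obeys its own ACI inequality (Theorem 2).
3. We prove that the tail level of the benchmark and the linear dependence on the dimension cannot be improved (Theorem 3).

## 2 Related Works

**Uncertainty quantification for decisions.** Kiyani et al. (2025) and Hu et al. (2026) design sets for a known loss under exchangeability. ACI (Gibbs & Candès, 2021) controls coverage online, while OCRC and Wang et al. (2026) adapt online sets to a known loss. Chen et al. (2026) control the CVaR of realized losses on adversarial data. Matching the best fixed rule that is *valid* in hindsight is impossible in general (Mannor et al., 2009; Srinivas, 2025), so another benchmark is needed. For one known convex problem, gradient descent on the objective of Rockafellar & Uryasev (2000) gives both of our guarantees, because its threshold step is an ACI step. The difficulty here is that one forecast must serve all problems.

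**Robust optimization.** For a known law or i.i.d. data, it is well understood that sets of small probability can certify all linear problems (Bertsimas et al., 2018). CVaR corresponds to the zonoid region (Koshevoy & Mosler, 1997; Bertsimas & Brown, 2009), on which Algorithm 1 is built. The stationary sets of Algorithm 2 resemble expectile regions (Cascos & Ochoa, 2021). CVaR is classically the tightest law-invariant convex bound on value-at-risk (Föllmer & Schied, 2016). Theorem 3(a) is a counterpart for randomized forecasters with no invariance.

**Forecasting for unknown agents.** U-calibration (Kleinberg et al., 2023) and related methods (Noarov et al., 2023; Lu et al., 2025) bound the regret of downstream agents, but do not provide tail certificates. Full calibration would be needed here at relative accuracy $d^{-1/2}$, where the bounds of Peng (2025) and Fishelson et al. (2025) are superpolynomial in $d$.

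We borrow random time scales from Drucker (2013) and Qiao & Valiant (2019). Our Lemma 1(ii) adapts the latter's result on concatenation-concave functions to unbounded values. We also use the perturbed leader of Kalai & Vempala (2005), analyzed for nonconvex losses by Suggala & Netrapalli (2020). The new step is to turn stability of optimal *values* into validity of *certificates*.

## 3 Universal Robustness Control

### 3.1 Problem Setup

Fix $\alpha\in(0,1/2]$ and an arbitrary sequence $Y_1,\dots,Y_T\in\mathbb R^d$. Covariates are treated in Corollary 1. A *user* is a pair $(\mathcal Z,c)$ with loss $c(z)+y^\top z$ for $z\in\mathcal Z$.

Before seeing $Y_t$, and knowing nothing about the users, the forecaster publishes a convex function $\rho_t:\mathbb R^d\to\mathbb R$ with $\rho_t(0)\ge0$. The main example is the format of OCRC, a set with an external threshold:
$$\rho_t(z)=\max_{y\in\mathcal U_t}y^\top z+\tau_t,\qquad \tau_t\ge0. \tag{1}$$
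A general $\rho_t$ lets the threshold vary with the scenario $y$, as in soft robust optimization (Ben-Tal et al., 2010).

The user computes
$$z_t\in\arg\min_{z\in\mathcal Z}\{c(z)+\rho_t(z)\},\qquad r_t=c(z_t)+\rho_t(z_t).$$
Ties are broken by any measurable rule depending only on $(\mathcal Z,c,\rho_t)$. Performance is measured by
$$\mathrm{Viol}=\frac1T\sum_{t=1}^T\mathbf 1\{c(z_t)+Y_t^\top z_t>r_t\},\qquad \mathrm{Cert}=\frac1T\sum_{t=1}^Tr_t .$$

For $\lambda\in[0,\infty]$, define
$$C^\lambda_\alpha(z)=\min_{q\ge-\lambda}\Big\{q+\frac1{\alpha T}\sum_{t=1}^T(Y_t^\top z-q)_+\Big\}.$$
Then $C_\alpha:=C_\alpha^\infty$ is the empirical CVaR, the mean of the worst $\alpha$-fraction of the values $Y_t^\top z$. The quantity $C^0_\alpha$ is the CVaR of their positive parts. The two agree whenever at least an $\alpha$-fraction of the values are nonnegative.

### 3.2 Choosing the memory at random

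Let $1/\gamma$ and $n_0$ be positive integers, and let $\lambda\in\{0,2\}$. Put
$$m=\gamma^{-6},\qquad K=8m^2,\qquad \zeta=\gamma^3,\qquad n_k=n_0m^k .$$
For $0\le k\le K$, partition time into consecutive *level-$k$ blocks* of length $n_k$. For an interval $P$, write
$$\ell_s(z,q)=\frac{(Y_s^\top z+\lambda-q)_+}{\alpha},\qquad W_P=\frac1{|P|}\sum_{s\in P}\ell_s .$$
We use one of two stabilizers.

- **Linear:** $\Omega(z,q)=\gamma+\xi^\top(z,q)$, with $\xi$ uniform on $[0,\gamma/\sqrt d]^{d+1}$.
- **Quadratic:** $\Omega(z,q)=\gamma(\|z\|^2+q^2)$.

> **Algorithm 1: Random-memory robustness control (round $t$)**
>
> 1. Independently draw $k$ uniformly from $\{1,\dots,K\}$, $b$ uniformly from $\{1+j\zeta:1\le j\le\gamma^{-2}\}$, and $\Omega$.
> 2. Let $P$ be the rounds before $t$ in the level-$k$ block containing $t$.
> 3. If $|P|<\gamma n_k$, publish $\rho_t\equiv0$. Otherwise publish
> $$\rho_t(z)=\min_{q\ge0}\{q+bW_P(z,q)+\Omega(z,q)\}+\gamma-\lambda .$$

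In all cases $\rho_t$ is convex and $\rho_t(0)\ge0$. With the linear stabilizer and $\lambda=0$, linear programming duality puts the last display in the form (1), with $\tau_t=2\gamma$ and the polytope
$$\mathcal U_t=\xi_{1:d}+\Big\{\sum_{s\in P}p_sY_s:\ 0\le p_s\le\frac b{\alpha|P|},\ \sum_{s\in P}p_s\le1+\xi_{d+1}\Big\}.$$

### 3.3 ACI on convex bodies

Let $\mathbb B$ be the Euclidean unit ball. Sums of sets are Minkowski sums.

> **Algorithm 2: Minkowski ACI** (parameters $\kappa,\delta,\eta$)
>
> 1. Start from $\mathcal K_1=\{0\}$.
> 2. In round $t$, publish $\mathcal U_t=(1+\kappa)(\mathcal K_t+\delta\mathbb B)$ with $\tau_t=0$.
> 3. After seeing $Y_t$, set $\mathcal K_{t+1}=(1-\eta-\eta\kappa\alpha)\,\mathcal K_t+\eta\,\mathrm{conv}(\mathcal K_t\cup\{Y_t\})$.

The support function $h_t$ of $\mathcal K_t$ satisfies
$$h_{t+1}(z)=(1-\eta\kappa\alpha)h_t(z)+\eta\,(Y_t^\top z-h_t(z))_+ , \tag{2}$$
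so it can be evaluated in time $O(td)$.

## 4 Theoretical Results

**Assumption 1.** $\|Y_t\|\le L$ for all $t$, where $L\ge1$.

**Assumption 2.** $\mathcal Z\subseteq\mathbb B$ is nonempty and compact, $c:\mathcal Z\to\mathbb R$ is lower semicontinuous, and $T^{-1}\sum_t(Y_t^\top z)^2\le1$ for every $z\in\mathcal Z$.

The last condition only fixes the unit of loss. For isotropic data, $L$ is typically of order $\sqrt d$. We call a user *convex* if $\mathcal Z$ and $c$ are convex.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $1/\gamma=\lceil25/(\alpha^2\varepsilon)\rceil$. Run Algorithm 1 in one of the following settings:*

*(i) the linear stabilizer with $n_0=\lceil2500L^4d^{5/2}/\alpha\rceil$, for arbitrary users;*

*(ii) the quadratic stabilizer with $n_0=\lceil L^2/\alpha\rceil$, for convex users.*

*Let $T$ be any multiple of $n_K=n_0\exp(\mathrm{poly}(1/(\alpha\varepsilon)))$. For every sequence and every such user satisfying Assumptions 1–2,*
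$$\mathbb E\,\mathrm{Viol}\le\alpha+\varepsilon,\qquad \mathbb E\,\mathrm{Cert}\le\min_{z\in\mathcal Z}\{c(z)+C^\lambda_\alpha(z)\}+\varepsilon . \tag{3}$$
*For $\lambda=2$ we have $C_\alpha^\lambda=C_\alpha$ on $\mathcal Z$.*

The expectation is only over the algorithm's draws. The user may be chosen with full knowledge of the sequence.

**Remark 1.** The draws are fresh in each round and do not affect later forecasts. So $Y_t$ may depend on all earlier forecasts, provided the assumptions hold on every path. Azuma's inequality then gives each fixed user $\mathrm{Viol}\le\alpha+\varepsilon+\sqrt{u/(2T)}$ with probability at least $1-e^{-u}$.

**Remark 2.** Apart from Assumption 2, the proof of (i) uses only that $z\mapsto Y_t^\top z$ is $L$-Lipschitz and bounded by $L$. After rescaling, it therefore applies to the nonconvex policy losses $\theta\mapsto\phi(Y_t,z_\theta(X_t))$ of OCRC with arbitrary pairs $(X_t,Y_t)$. In that case $\rho_t$ is a certificate for each policy and no longer describes a set.

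The factor $n_K/n_0$ is independent of $d$ but very large. The next result has small constants and holds simultaneously for all convex decision sets.

**Theorem 2.** *Under Assumption 1, run Algorithm 2 with $\kappa\in(0,1]$, $\delta\in(0,L]$ and $0<\eta\le2\delta^2/(9L^2)$. For every $T$ and every nonempty closed convex $\mathcal Z\subseteq\mathbb R^d$, with $c=0$,*
$$\mathrm{Viol}\le\alpha+\eta\kappa+\frac{\log(1+L/\delta)}{\eta\kappa T},\qquad \mathrm{Cert}\le(1+\kappa)\min_{z\in\mathcal Z}\{C^0_{\kappa\alpha}(z)+\delta\|z\|\}.$$
*The first bound also holds on any $T$ consecutive rounds.*

For example, take $\kappa=1$, $\delta=LT^{-1/4}$ and the largest permitted $\eta$. Then $\mathrm{Viol}\le\alpha+O(T^{-1/2}\log T)$, and $\mathrm{Cert}\le2\min_{\mathcal Z}C^0_\alpha+2LT^{-1/4}$ for $\mathcal Z\subseteq\mathbb B$.

We next show that Theorem 1 is sharp in two respects. Note that $C_\beta$ decreases as $\beta$ increases.

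**Theorem 3.** *The following statements cover all forecasters, including randomized ones.*

*(a) Let $\alpha<\beta\le1$. There are $d$ and $\varepsilon>0$ such that, for every $T$, no forecaster achieves (3) with benchmark $C_\beta$ for all sequences and users satisfying Assumptions 1–2. The same holds for the benchmark $C^0_\beta$ if $\beta>\alpha/(1-\alpha)$.*

*(b) Let $\alpha\le1/100$ and $\varepsilon\le1/300$, and let $T\le\min\{L^2,2d/3\}$ be a multiple of four. No forecaster achieves (3), even with $\lambda=0$, for all sequences and convex users satisfying Assumptions 1–2.*

Thus, for $L=\sqrt d$ and fixed small $\alpha$ and $\varepsilon$, the horizon needed for convex users is $\Theta(d)$.

Because Theorem 1 holds for all users, it also yields conditional sets, at no cost in the dimension of the covariates.

**Corollary 1.** *Let $Y_t=\mu(X_t)+\Gamma(X_t)R_t$, where $\mu$ and $\Gamma$ are known and $\Gamma(x)$ is invertible with operator norm at most one. Let $R_1,\dots,R_T$ be any fixed sequence with $\|R_t\|\le L$ and $T^{-1}\sum_tR_tR_t^\top\preceq I$. Let each $X_t$ have the law of $X$, independently of the algorithm's draws. Run Algorithm 1 on the residuals $R_t$ as in Theorem 1, and publish $z\mapsto\mu(X_t)^\top z+\rho_t(\Gamma(X_t)^\top z)$. Every user of the corresponding type, with compact $\mathcal Z\subseteq\mathbb B$ and lower semicontinuous $c$, has $\mathbb E\,\mathrm{Viol}\le\alpha+\varepsilon$ and*
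$$\mathbb E\,\mathrm{Cert}\le\mathbb E\min_{z\in\mathcal Z}\{c(z)+\mu(X)^\top z+C_\alpha^\lambda(\Gamma(X)^\top z)\}+\varepsilon,$$
*where $C_\alpha^\lambda$ is computed from the residuals and $\mu(X)$ is assumed integrable.*

To see this, apply Theorem 1 for each fixed $x$ in the variable $\Gamma(x)^\top z$, absorbing $\mu(x)^\top z$ into $c$. Then integrate over $x$.

## 5 Comparison with Coverage

Let $Y_t$ be i.i.d. uniform on $\{\pm\sqrt d\,e_i:1\le i\le d\}$, and suppose nonempty sets $\mathcal U_t$ have expected coverage at least $1-\alpha$. On average, they contain both $\pm\sqrt d\,e_i$ for at least a fraction $1-2\alpha$ of the coordinates. Their width is nonnegative in the other coordinates. Hence one of the $2d$ users $\{e_i\}$, $\{-e_i\}$ has
$$\mathbb E\,\mathrm{Cert}\ge(1-2\alpha)\sqrt d .$$
Algorithm 2 with $\kappa=1$ gives each of these users
$$\mathbb E\,\mathrm{Cert}\le\frac1{\alpha\sqrt d}+2\delta,$$
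while remaining valid for every convex decision set.

## 6 Conclusion

Coverage is unnecessary for online robustness even when the decision problem is unknown. One forecast can give every linear robust optimizer its hindsight-optimal CVaR, and no larger tail level is attainable. We have not determined whether the exact benchmark can be reached in a horizon polynomial in $1/\varepsilon$. We also do not know whether nonconvex users can be served in a horizon linear in $d$.

## A Proofs

### A.1 Proof of Theorem 1

The argument has three parts. At a random time scale, the user's optimal value is nearly constant within a block. At a random $b$, so is its slope in $b$, which is the user's estimated mean excess loss. Finally, the realized excess matches this estimate on average, and Markov's inequality bounds the violations. Only scalar quantities must be stable across a whole block, which is why the number of scales does not depend on $d$.

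**Notation.** Adding a constant to $c$ changes neither claim, so assume $\min_{\mathcal Z}c=c(z^\circ)=0$. By linearity of expectation, we may assume that one draw $(k,b,\Omega)$ is used in all rounds. Note that $\gamma\le\varepsilon/100$. On $\mathcal Z\times[0,\infty)$, both stabilizers satisfy
$$0\le\Omega(z,q)\le\gamma(3+q^2). \tag{4}$$

For an interval $I$, a number $b\in[1,2]$ and $v=(z,q)\in\mathcal Z\times[0,\infty)$, set
$$F_I(v;b)=c(z)+q+bW_I(v)+\Omega(v),\qquad\Psi_I(b)=\min_vF_I(v;b).$$
All four terms of $F_I$ are nonnegative. Since $|I|F_I$ is additive over adjacent intervals, $|I|\Psi_I$ is nonnegative and superadditive.

Put $A=7/\alpha$. Evaluating at $(z^\circ,0)$ bounds $\Psi_I(b)$ by the average over $I$ of
$$G_s=2|Y_s^\top z^\circ+\lambda|/\alpha+3\gamma.$$
Assumption 2 gives $T^{-1}\sum_sG_s^2\le A^2$. By Jensen's inequality, a uniformly random block $I$ of any fixed level satisfies
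$$\mathbb E\,\Psi_I(b)^2\le A^2. \tag{5}$$

A block $I$ of level $k\ge1$ consists of $m$ blocks $I_1,\dots,I_m$ of level $k-1$. Define
$$D_I(b)=\frac1m\Big(\Psi_I(b)+\sum_{i=1}^m|\Psi_{I_i}(b)-\Psi_I(b)|\Big).$$

**Lemma 1.** *Fix $\Omega$ and $b\in[1,2]$.*

*(i) Every prefix $P$ of $I$ with $|P|\ge\gamma|I|$ satisfies $|\Psi_P-\Psi_I|\le D_I/\gamma$.*

*(ii) If $k$ is uniform on $\{1,\dots,K\}$ and $I$ is a uniform level-$k$ block, then $\mathbb ED_I\le2A/m$.*

*Proof.* (i) Let $n=|I|$. A prefix or suffix $Q$ of $I$ contains $\lfloor|Q|m/n\rfloor$ of the blocks $I_i$. Superadditivity and nonnegativity therefore give
$$|Q|\Psi_Q\ge|Q|\Psi_I-nD_I.$$
Taking $Q=P$ gives the lower bound on $\Psi_P$. Taking $Q=I\setminus P$ gives
$$|P|\Psi_P\le n\Psi_I-|Q|\Psi_Q\le|P|\Psi_I+nD_I.$$

(ii) Let $S_k$ be the value of $\Psi$ on the level-$k$ block containing a uniformly random round. Given that block, $S_{k-1}$ has mean at most $S_k$. In particular, $S_k=0$ forces $S_{k-1}=0$, and we read $0/0$ as $0$. Put $\Delta_k=\mathbb E\sqrt{S_k}-\mathbb E\sqrt{S_{k-1}}$. Expanding the square gives
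$$\mathbb E\frac{(\sqrt{S_{k-1}}-\sqrt{S_k})^2}{\sqrt{S_k}}\le2\Delta_k .$$
By Cauchy–Schwarz and (5),
$$(\mathbb E|S_{k-1}-S_k|)^2\le2\Delta_k\,\mathbb E\big[2\sqrt{S_k}\,(S_{k-1}+S_k)\big]\le8\Delta_kA^{3/2}.$$
Since $\sum_k\Delta_k\le\sqrt A$, the average over $k$ of $\mathbb E|S_{k-1}-S_k|$ is at most $A\sqrt{8/K}=A/m$. The remaining term of $D_I$ has mean at most $A/m$. ∎

Now fix $(k,b)$ and a level-$k$ block $I$, and number its rounds $1,\dots,n$. Let $p_0=\gamma n$, which is an integer with $p_0\ge\gamma^{-5}n_0$. For $p_0\le p\le n$, write $F_p,\Psi_p,W_p$ for the prefix of length $p$.

Let $v_p=(z^{(p)},q^{(p)})$ minimize $F_p$. For $p<n$, choose it so that $z^{(p)}$ is the user's decision in round $p+1$. Put
$$w_p=W_p(v_p),\qquad\sigma_p=L\|z^{(p+1)}-z^{(p)}\|+|q^{(p+1)}-q^{(p)}|.$$

**Lemma 2.** *In both settings of Theorem 1, $\mathbb E_\Omega\,\sigma_p\le\gamma^2$ for $p_0\le p<n$.*

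*Proof.* We have $F_{p+1}-F_p=b(\ell_{p+1}-W_p)/(p+1)$.

*Quadratic stabilizer.* Both objectives are $2\gamma$-strongly convex, and their difference is $4\sqrt2L/(\alpha p)$-Lipschitz. Adding the two quadratic growth inequalities gives
$$2\gamma\|v_{p+1}-v_p\|^2\le\frac{4\sqrt2L}{\alpha p}\|v_{p+1}-v_p\|.$$
Thus $\sigma_p\le\sqrt2L\|v_{p+1}-v_p\|\le4L^2/(\alpha\gamma p)\le4\gamma^4\le\gamma^2$.

*Linear stabilizer.* Since $Y_s^\top z+\lambda\le3L$, every minimizer has $q\le3L$. Also $|F_{p+1}-F_p|\le\theta:=6L/(\alpha p)$.

For $\xi\in\mathbb R^{d+1}$, let $H(\xi)$ be the minimum of $F_p$ over $\mathcal Z\times[0,3L]$. This function is $3L$-Lipschitz in each coordinate. Both $v=v_p$ and $v=v_{p+1}$ satisfy $F_p(v)\le H(\xi)+2\theta$. Hence, for $h>0$,
$$H(\xi\pm he_i)\le H(\xi)+2\theta\pm h\,e_i^\top v .$$
Let $J(\xi)=(H(\xi+he_i)-H(\xi))/h$, so that $|J|\le3L$. The last display gives
$$|e_i^\top(v_{p+1}-v_p)|\le J(\xi-he_i)-J(\xi)+4\theta/h .$$

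Integrate over $\xi_i\in[0,\gamma/\sqrt d]$. The two integrals of $J$ cancel except for two boundary integrals of length $h$. The mean of the right side is therefore at most $6Lh\sqrt d/\gamma+4\theta/h$. For the best $h$, this equals $24Ld^{1/4}/\sqrt{\alpha\gamma p}$. Summing over the $d+1$ coordinates,
$$\mathbb E\sigma_p\le48L^2d^{5/4}/\sqrt{\alpha\gamma p}\le\gamma^2 .\qquad∎$$

**Violations in one block.** Let $\underline w$ and $\overline w$ be the minimum and maximum of $w_p$ over $p_0\le p\le n$. Let $V$ count the violations after the first $p_0$ rounds.

Since $b\ge1$ and $\Omega\ge0$, a violation in round $p+1$ implies $\alpha\ell_{p+1}(v_p)>w_p+\gamma$. Moreover $\alpha\ell_{p+1}(v_p)\le\alpha\ell_{p+1}(v_{p+1})+\sigma_p$. With all sums over $p_0\le p<n$, we obtain
$$V(\underline w+\gamma)\le\alpha\sum_p\ell_{p+1}(v_{p+1})+\sum_p\sigma_p . \tag{6}$$

Next,
$$\Psi_p\le F_p(v_{p+1})=\Psi_{p+1}-\frac bp\big(\ell_{p+1}(v_{p+1})-w_{p+1}\big).$$
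Hence $\ell_{p+1}(v_{p+1})\le\overline w+p(\Psi_{p+1}-\Psi_p)/b$. Summation by parts and Lemma 1(i) give
$$\sum_pp(\Psi_{p+1}-\Psi_p)=p_0(\Psi_n-\Psi_{p_0})+\sum_{p_0<p<n}(\Psi_n-\Psi_p)\le\frac{nD_I(b)}\gamma .$$
Substituting into (6),
$$\frac Vn\le\alpha+\frac1\gamma\Big[\alpha(\overline w-\underline w)+\frac{\alpha D_I(b)}\gamma+\frac1n\sum_p\sigma_p\Big]. \tag{7}$$

**The spread of $w_p$.** Evaluating at $v_p$ shows that $\Psi_p(b\pm\zeta)\le\Psi_p(b)\pm\zeta w_p$. So $w_p$ lies between the right and left difference quotients of $\Psi_p$ at $b$. Write $s_I(b)=(\Psi_I(b+\zeta)-\Psi_I(b))/\zeta\ge0$. Lemma 1(i) gives
$$\overline w-\underline w\le s_I(b-\zeta)-s_I(b)+\frac{D_I(b-\zeta)+2D_I(b)+D_I(b+\zeta)}{\gamma\zeta}.$$
The first difference telescopes over the $\gamma^{-2}$ values of $b$, so its average is at most $\gamma^2s_I(1)$. Also $s_I(1)\le\Psi_I(1)$, because $\Psi_I(1+\zeta)\le(1+\zeta)\Psi_I(1)$. Averaging over $k,I,b,\Omega$ and using (5) and Lemma 1(ii),
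$$\mathbb E(\overline w-\underline w)\le A\gamma^2+\frac{8A}{m\gamma\zeta}=9A\gamma^2 .$$

Since $\alpha A=7$, the bracket in (7) has mean at most $63\gamma^2+14\gamma^5+\gamma^2\le65\gamma^2$. Counting the first $\gamma n$ rounds of each block as violations,
$$\mathbb E\,\mathrm{Viol}\le\alpha+66\gamma\le\alpha+\varepsilon .$$

**Certificates.** In the first $\gamma n$ rounds of a block, the certificate is $0\le\Psi_I-\lambda+2$. Afterwards it is
$$\Psi_p+\gamma-\lambda\le\Psi_I-\lambda+D_I/\gamma+\gamma.$$
By superadditivity and Lemma 1(ii),
$$\mathbb E\,\mathrm{Cert}\le\mathbb E\,\Psi_{[1,T]}(b)-\lambda+14\gamma^5/\alpha+3\gamma .$$

Fix $z\in\mathcal Z$ and choose $q\ge0$ with $q+W_{[1,T]}(z,q)=C_\alpha^\lambda(z)+\lambda$. This value is at most $W_{[1,T]}(z,0)\le3/\alpha$. Using $b\le1+\gamma$ and (4),
$$\Psi_{[1,T]}(b)-\lambda\le c(z)+C_\alpha^\lambda(z)+3\gamma/\alpha+\gamma(3+9/\alpha^2).$$
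The error terms total at most $13\gamma/\alpha^2\le\varepsilon$, which proves (3).

Finally, by Assumption 2, at most a quarter of the values $Y_t^\top z$ are at most $-2$. The objective defining $C_\alpha(z)$ is therefore decreasing for $q<-2$. So restricting to $q\ge-2$ does not change its minimum. ∎

### A.2 Proof of Theorem 2

The two coefficients in the update are nonnegative and sum to at most one. Hence $0\in\mathcal K_t\subseteq L\mathbb B$, and $h_t$ is nonnegative, sublinear and $L$-Lipschitz. Put
$$H_t=h_t+\delta\|\cdot\|,\qquad M_t=\min_{\mathcal Z}H_t=r_t/(1+\kappa).$$
If $0\in\mathcal Z$, then $z_t=0$ and both claims are trivial. So assume $0\notin\mathcal Z$.

**Violations.** Let $\mathrm{err}_t$ indicate a violation in round $t$. We claim that
$$M_{t+1}\ge\big(1+\eta\kappa(\mathrm{err}_t-\alpha)\big)M_t . \tag{8}$$
By (2), $H_{t+1}\ge(1-\eta\kappa\alpha)H_t$. This proves (8) when $\mathrm{err}_t=0$.

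Suppose $\mathrm{err}_t=1$, and fix $z\in\mathcal Z$. Write $\hat z=z/\|z\|$ and $\Delta=\|\hat z-\hat z_t\|$. By optimality of $z_t$, some $u\in\partial h_t(z_t)$ satisfies $(u+\delta\hat z_t)^\top(z-z_t)\ge0$. Sublinearity gives $h_t(z)\ge u^\top z$, with equality at $z_t$. Therefore
$$H_t(z)\ge(u+\delta\hat z_t)^\top z+\delta\|z\|(1-\hat z_t^\top\hat z)\ge M_t+\tfrac12\delta\|z\|\Delta^2 . \tag{9}$$

The violation says that $Y_t^\top\hat z_t>(1+\kappa)(h_t(\hat z_t)+\delta)$. The map $x\mapsto Y_t^\top x-(1+\kappa)h_t(x)$ is $3L$-Lipschitz, so
$$Y_t^\top\hat z-h_t(\hat z)\ge\kappa H_t(\hat z)+\delta-3L\Delta .$$
Insert this into (2), and then use (9):
$$\begin{aligned}H_{t+1}(z)&\ge(1+\eta\kappa(1-\alpha))H_t(z)+\eta\|z\|(\delta-3L\Delta)\\&\ge(1+\eta\kappa(1-\alpha))M_t+\|z\|\big(\tfrac12\delta\Delta^2-3\eta L\Delta+\eta\delta\big).\end{aligned}$$
The quadratic in $\Delta$ has discriminant $9\eta^2L^2-2\eta\delta^2\le0$, so it is nonnegative. Minimizing over $z$ proves (8).

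For every $t$, the ratio $M_t/\min_{\mathcal Z}\|z\|$ lies in $[\delta,L+\delta]$. Take logarithms in (8), use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and sum over any $T$ consecutive rounds. This gives
$$\eta\kappa\sum_t(\mathrm{err}_t-\alpha)-T\eta^2\kappa^2\le\log(1+L/\delta),$$
which is the first claim.

**Certificates.** Fix $z\in\mathcal Z$ and $q\ge0$, and put $x_t=(h_t(z)-q)_+$. The right side of (2) is increasing in $h_t(z)$, and $h_t(z)\le q+x_t$. Hence
$$x_{t+1}\le(1-\eta\kappa\alpha)x_t+\eta(Y_t^\top z-q)_+ .$$
Since $x_1=0$, summing gives $\kappa\alpha\sum_tx_t\le\sum_t(Y_t^\top z-q)_+$. Minimizing over $q$ yields $T^{-1}\sum_th_t(z)\le C^0_{\kappa\alpha}(z)$. The second claim follows from $r_t\le(1+\kappa)H_t(z)$. ∎

### A.3 Proof of Theorem 3

In both parts we assume that the guarantee holds, and we average it over a random instance.

**(a)** Choose an integer $d>2/(\beta-\alpha)$. Let $Y_t=e_{i_t}$, with $i_t$ i.i.d. uniform on $\{1,\dots,d\}$. The moment condition in Assumption 2 then holds on all of $\mathbb B$. Let $\rho$ be the forecast at a uniformly random round. It is independent of that round's index $i$.

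*Small certificates restrict $\rho$.* Put $x_j=e_j-\mathbf 1/d$ and $M=\sum_j\rho(x_j)$. Since $\sum_jx_j=0$, convexity gives $M\ge d\rho(0)\ge0$. The choice $q=-1/d$ shows that $\mathbb EC_\beta(x_j)\le(1/\beta-1)/d$. The certificate guarantees for the singleton users $\{x_j\}$ and $\{0\}$ give
$$\mathbb E(1+M)\le1/\beta+d\varepsilon,\qquad\mathbb E\rho(0)\le\varepsilon . \tag{10}$$

*A user who exploits this.* Let $a_k=d^{-2(d-k)}$. For each $S\subset\{1,\dots,d\}$ with $1\le|S|\le d-1$, offer the decision
$$z_S=a_{|S|}\sum_{j\in S}x_j\in\mathbb B,\qquad c(z_S)=-a_{|S|}(1-|S|/d).$$
Its loss is $-a_{|S|}\mathbf 1\{i\notin S\}$.

Suppose $\rho(0)<a_1/(2d)$, and let $k=\lfloor d/(1+M)\rfloor-1$. If $k\ge1$, let $S$ index the $k$ smallest values $\rho(x_j)$. Since $ka_k\le1$, convexity gives $\rho(z_S)\le a_kkM/d+\rho(0)$. The user's certificate therefore satisfies
$$r\le a_k\Big(\frac{k(1+M)}d-1\Big)+\rho(0)\le-\frac{a_k}d+\rho(0)<-\frac{a_k}{2d}\le-a_{k-1}.$$

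Let $S'$ be the set the user actually selects.

- If $|S'|<k$, the loss is at least $-a_{k-1}>r$, so a violation is certain.
- If $|S'|\ge k$, a violation occurs whenever $i\in S'$.

In either case its conditional probability is at least $k/d\ge1/(1+M)-2/d$. This bound is trivial when $k\le0$. Jensen's inequality, Markov's inequality and (10) now give
$$\alpha+\varepsilon\ge\mathbb E\,\mathrm{Viol}\ge\frac1{1/\beta+d\varepsilon}-\frac2d-\frac{2d\varepsilon}{a_1}.$$
This is false for small $\varepsilon$.

For the benchmark $C_\beta^0$, use $q=0$ instead. This replaces $1/\beta$ by $1+1/\beta$ in (10). With $d$ large enough, the same contradiction follows whenever $\beta/(1+\beta)>\alpha$.

**(b)** Let $u_1,\dots,u_d$ be a uniformly random signed permutation of the standard basis, and set $Y_t=\sqrt T\,u_t$. Then $\|Y_t\|\le L$ and $T^{-1}\sum_tY_tY_t^\top\preceq I$. Define
$$z'=T^{-1/2}\sum_{T<s\le3T/2}u_s,\qquad z''=T^{-1/2}\sum_{T/2<s\le T}u_s .$$

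The decisions $\pm z'$ always have zero loss. Put $\nu_t=(\rho_t(z')+\rho_t(-z'))/2\ge\rho_t(0)\ge0$. The certificate guarantees for $\{z'\}$ and $\{-z'\}$ give $\sum_t\mathbb E\nu_t\le\varepsilon T$.

For $t\le T/4$, the vectors $z'$, $-z'$ and $z''$ have the same law given the past and the forecaster's draws. Hence
$$\mathbb P\{\rho_t(z'')\le1/8\}\ge\tfrac12\,\mathbb P\{\nu_t\le1/8\}\ge\tfrac12-4\,\mathbb E\nu_t . \tag{11}$$

Consider the convex user with $c=0$ and
$$\mathcal Z=\Big\{T^{-1/2}\sum_{s\le T}x_su_s:\ x\in[0,1]^T,\ \sum_sx_s\ge T/2\Big\}\subseteq\mathbb B .$$
This set contains $z''$, so (11) also bounds $\mathbb P\{r_t\le1/8\}$ from below. It depends only on the unordered set $\{u_1,\dots,u_T\}$.

Condition on that unordered set, on $u_1,\dots,u_{t-1}$, and on the forecaster's draws. Then $z_t$ and $r_t$ are determined, and $u_t$ is uniform among the unseen members of the set. For $t\le T/4$, the coefficients $x_s$ of $z_t$ on those members sum to at least $T/4$. So the loss $Y_t^\top z_t\in[0,1]$ has conditional mean at least $1/4$, and it exceeds $1/8$ with conditional probability at least $1/7$. Therefore
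$$\mathbb E\,\mathrm{Viol}\ge\frac1{7T}\sum_{t\le T/4}\Big(\frac12-4\,\mathbb E\nu_t\Big)\ge\frac1{56}-\frac{4\varepsilon}7>\alpha+\varepsilon,$$
a contradiction. ∎
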